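# The Competitive Predictability of an Arbitrary Process: A Pathwise Formula and an Explicit Predictor Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal L_n(R)$ be the smallest expected loss, on $X^n$, of the best member of a set of $e^{nR}$ predictors. Weissman and Merhav bounded this quantity asymptotically, and later work expressed the asymptotic tradeoff as an optimization over test channels of growing dimension. We determine $\mathcal L_n(R)$ to within $O(\log n/n)$ for every process, every bounded loss and every finite prediction alphabet. The constants do not depend on the process, and the order of the error is sharp. The formula is the mean of a function $\Delta_n(x^n)$, computed from single-letter rate-distortion problems for the conditional laws met along $x^n$. With high probability no predictor set beats $\Delta_n$ by more than $O(\log n/n)$. An explicit deterministic set, which can be evaluated and searched in polynomially many operations, attains it to that accuracy on every sequence. We deduce a reverse water-filling formula that also covers real-valued processes, the dispersion and error exponent for Markov sources, and a channel-capacity bound on the price of universality for any family of sources.

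*Index Terms:* Competitive prediction, dispersion, feed-forward, rate-distortion theory, redundancy, reverse water-filling.

## 1 Introduction

Universal prediction measures a forecaster against the best member of a reference class, so its guarantees are only as good as that member. Weissman and Merhav [19] asked how the class should be chosen when the data form a stochastic process $\mathbf X$ and $e^{nR}$ predictors are allowed. For difference losses, their main theorem bounds the optimal expected loss by

$$\phi^{-1}(\underline H(\mathbf X)-R)\le\liminf_n\mathcal L_n(R)\le\limsup_n\mathcal L_n(R)\le\inf_F D(\mathbf W^F,R).\tag{1}$$

The left side is the Shannon lower bound (SLB): $\underline H$ is the lower entropy rate and $\phi(d)$ is the largest entropy of an error with mean loss at most $d$. On the right is the distortion-rate function of the error process $\mathbf W^F$ of a predictor $F$.

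The problem has since been studied as source coding with feed-forward. The journal version [20] settles processes with i.i.d. innovations. Venkataramanan and Pradhan [18] characterize the asymptotic rate for a general source by an infimum of spectral directed information over all sequences of $n$-dimensional test channels. Naiss and Permuter [14] give convergent multi-letter bounds for stationary ergodic sources. For finite Markov chains, a single-letter limit is contained in Simeone and Permuter [16, Proposition 2]. Constructive schemes that are optimal to first order are known for memoryless sources [11, 15]. To our knowledge, there is no explicit evaluation for a general process, and no matching pair of bounds at finite $n$.

This work supplies both. Theorem 1 identifies the optimal loss on the sample path, up to $O(\log n/n)$, with no assumption on the process, and constructs a predictor set attaining it. The pointwise point of view is that of Kontoyiannis [8] and Kontoyiannis and Zhang [9] in ordinary lossy coding. For a source with memory, their benchmark involves an optimal measure on $n$-blocks. Ours involves only one-letter problems.

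Section 2 collects notation. Section 3 states and discusses the results for a known source, and Section 4 treats an unknown one. Sections 5 and 6 contain the proofs, and Section 7 lists what remains open.

## 2 Notation, Conventions, and Preliminaries

Logarithms are natural, $h$ is the binary entropy function, $R>0$ and $n\ge2$. The source alphabet $\mathcal X$ is a standard Borel space. Except in Theorem 4, predictions lie in a finite set $\mathcal Y$ and the loss is a measurable map $\rho:\mathcal X\times\mathcal Y\to[0,1]$. In Theorems 1 and 2 the loss at time $t$ may also depend on $t$ and $x^{t-1}$. Single-letter quantities at time $t$ are then computed with that loss, and the proofs are unchanged.

For a law $Q$ on $\mathcal Y$ and $\tau>0$, let

$$g_{Q,\tau}(x)=-\tau\log\sum_yQ(y)e^{-\rho(x,y)/\tau}=\min_w\Big[\sum_yw(y)\rho(x,y)+\tau D(w\|Q)\Big],\tag{2}$$

where $w$ ranges over laws on $\mathcal Y$. This lies in $[0,1]$. For a law $P$ on $\mathcal X$, put

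$$\Gamma(P,\tau)=\min_QE_P\,g_{Q,\tau}(X),$$

which is nondecreasing and concave in $\tau$. Let $Q_{P,\tau}$ be the minimizer of least Euclidean norm, a measurable choice, and write $g_{P,\tau}$ for the corresponding function (2). Differentiating toward the point mass at $y$ gives the Kuhn–Tucker condition (cf. [2])

$$E_P\exp\{[g_{P,\tau}(X)-\rho(X,y)]/\tau\}\le1\qquad\text{for all }y\in\mathcal Y.\tag{3}$$

Let $D(P,R)$ be the distortion-rate function of $P$. For a pair $(S,X)$, let $D_{X|S}(R)=\inf\{E\rho(X,Y):I(X;Y|S)\le R\}$ be the conditional distortion-rate function [6]. By (2), $E\,\Gamma(P_{X|S},\tau)$ is the infimum of $E\rho(X,Y)+\tau I(X;Y|S)$. Convex duality then gives

$$D_{X|S}(R)=\sup_{\tau>0}\big[E\,\Gamma(P_{X|S},\tau)-\tau R\big].\tag{4}$$

Finally, for nondecreasing $\gamma:(0,\infty)\to[0,1]$ and any integer $m\ge1$,

$$0\le\sup_{\tau>0}[\gamma(\tau)-\tau R]-\max_{1\le k\le m}\Big[\gamma\Big(\frac k{mR}\Big)-\frac km\Big]\le\frac1m.\tag{5}$$

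Indeed, any $\tau\le1/R$ can be rounded up to the grid at a cost of at most $1/m$. For $\tau>1/R$ the first bracket is negative, while the maximum is at least $-1/m$.

## 3 Competitive Predictability in the Non-Universal Setting

### A The Pathwise Benchmark Defined

A predictor $F$ is a sequence of measurable maps $F_t:\mathcal X^{t-1}\to\mathcal Y$. Following [19], set

$$L_F(x^n)=\frac1n\sum_{t=1}^n\rho(x_t,F_t(x^{t-1})),\qquad L(\mathcal G,x^n)=\min_{F\in\mathcal G}L_F(x^n),$$

and let $\mathcal L_n(R)=\inf_{|\mathcal G|\le e^{nR}}EL(\mathcal G,X^n)$.

Let $P_t=P_t(\cdot|x^{t-1})$ be the conditional law of $X_t$, in a version defined for every past. With $\tau_k=k/(nR)$, define

$$J_k(x^n)=\sum_{t=1}^ng_{P_t,\tau_k}(x_t),\qquad\Delta_n(x^n)=\frac1n\max_{1\le k\le n}\,[J_k(x^n)-k].\tag{6}$$

Evaluating $\Delta_n(x^n)$ requires the $n^2$ laws $Q_{t,k}=Q_{P_t,\tau_k}$. Each solves a convex problem in $|\mathcal Y|$ variables. Throughout,

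$$\epsilon_n=\frac3n+\frac{\log(22\,n^4|\mathcal Y|)}{nR}.$$

### B Main Results

**Theorem 1** *Let $\mathbf X$ be an arbitrary process.*

*Lower bound: Every set $\mathcal G$ with $|\mathcal G|\le e^{nR}$ satisfies*

$$E\exp\{nR\,[\Delta_n(X^n)-L(\mathcal G,X^n)]\}\le n+1.\tag{7}$$

*Upper bound: There is an explicit set $\mathcal G^*$ with $|\mathcal G^*|\le e^{nR}$ such that*

$$L(\mathcal G^*,x^n)\le\Delta_n(x^n)+\epsilon_n\qquad\text{for every }x^n.\tag{8}$$

*Given the laws $Q_{t,k}$ along the path, a number of arithmetic operations polynomial in $n$ and $|\mathcal Y|$ suffices to run any member of $\mathcal G^*$, and to find from $x^n$ a member meeting the bound (8).*

By Jensen's inequality, the theorem gives

$$|\mathcal L_n(R)-E\Delta_n(X^n)|\le\epsilon_n.\tag{9}$$

By Markov's inequality, for every $\mathcal G$ as in (7) and every $z>0$,

$$\Pr\Big(L(\mathcal G,X^n)<\Delta_n(X^n)-\frac{\log(n+1)+z}{nR}\Big)\le e^{-z}.\tag{10}$$

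To first order, $\Delta_n$ may be replaced by the result of reverse water-filling over the conditional laws along the path:

$$D_n(x^n,R)=\inf\Big\{\frac1n\sum_{t=1}^nD(P_t,R_t):\ R_t\ge0,\ \frac1n\sum_{t=1}^nR_t\le R\Big\}.$$

**Theorem 2** *For every process,*

$$|\mathcal L_n(R)-ED_n(X^n,R)|\le\sqrt{\frac{\log2n}{2n}}+\frac1n+\epsilon_n.$$

**Corollary 3** *Let $\mathbf X$ be stationary, with invariant $\sigma$-field $\mathcal I$, and let $P_\infty$ be the law of $X_0$ given $X_{-\infty}^{-1}$. Then*

$$\lim_n\mathcal L_n(R)=E\sup_{\tau>0}\big\{E[\Gamma(P_\infty,\tau)\mid\mathcal I]-\tau R\big\}.$$

*For ergodic $\mathbf X$ this is $D_{X_0|X_{-\infty}^{-1}}(R)$.*

The ergodic finite-alphabet case can also be extracted from [14]. The next result needs neither the densities nor the smoothness of predictors used in [19].

**Theorem 4** *Let $\mathcal X=\mathcal Y=\mathbb R$ and $\rho(x,y)=|x-y|^p$, with $p\ge1$. Suppose that, for some predictor $F$, the variables $|X_t-F_t(X^{t-1})|^p$ are uniformly integrable. Then $\mathcal L_n(R)-ED_n(X^n,R)\to0$.*

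For Markov sources we obtain finer asymptotics. Let $\mathbf X$ be a stationary, irreducible, aperiodic chain on a finite set, with transition matrix $K$ and pair law $\mu$. For any pair law $\nu$, let $D_\nu(R)$ be the conditional distortion-rate function of the second coordinate given the first, and let $D(\nu\|K)=\sum_{a,x}\nu(a,x)\log[\nu(x|a)/K(x|a)]$. Put

$$p_n(d)=\min_{|\mathcal G|\le e^{nR}}\Pr(L(\mathcal G,X^n)>d).$$

**Theorem 5** *(a) Suppose $D_\mu(R)>E\min_y\rho(X_1,y)$. Then the supremum (4) for $D_\mu(R)$ is attained at a unique $\tau_*$, and*

$$\mathcal L_n(R)=D_\mu(R)+O(\log n/n).$$

*Let $V=\lim_nn^{-1}\operatorname{Var}\sum_{t=2}^ng_{K(\cdot|X_{t-1}),\tau_*}(X_t)$, and let $\Phi$ be the standard normal distribution function. If $V>0$, then for $0<\eta<1$,*

$$\inf\{d:p_n(d)\le\eta\}=D_\mu(R)+\sqrt{V/n}\;\Phi^{-1}(1-\eta)+O(\log n/n).$$

*(b) Let $\mathcal E(d)$ be the infimum of $D(\nu\|K)$ over pair laws $\nu$ with equal marginals and $D_\nu(R)>d$. Then*

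$$\mathcal E(d-0)\le\liminf_n\Big[-\frac1n\log p_n(d)\Big]\le\limsup_n\Big[-\frac1n\log p_n(d)\Big]\le\mathcal E(d).$$

Part (a) needs no smoothness or uniqueness assumption on the optimal test channel. For memoryless sources without feed-forward, the corresponding results are the redundancy of [21], the dispersion of [7, 10] and the exponent of [12].

### C Proof Ideas

Condition (3) holds for every $y$, and hence for a $y$ chosen from the past. Each predictor therefore generates a supermartingale, and a union bound gives (7). This is a sequential form of the Kuhn–Tucker converses in [8, 10].

For the upper bound, the right multiplier depends on the whole path and need not vary regularly with it. We use fewer than $n^2$ teams of predictors, each interpolating between two adjacent multipliers. For every path, some team would succeed if its members guessed at random. A small-ball estimate that needs no variance assumption (Lemma 8) makes this uniform.

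We then remove the randomness by ranking the members of a team by past loss and dealing out predictions proportionally. For fair binary guesses this is the alternating strategy from liar games, due to Spencer and Winkler [17] and Cooper and Ellis [4]. We deal by Jefferson's apportionment rule [1]. Shayevitz's scheme [15] is a related deterministic construction.

### D Discussion of Results

Write $d_0(R)=h^{-1}(\log2-R)$ for $0<R<\log2$.

*Example 1. Both bounds in (1) can be strict.* Let $U_t,C_t$ be independent fair bits, $B_t=U_{t-1}C_t$ and $X_t=(B_t,U_t)\in\mathbb Z_2^2$. Charge a unit loss when the first coordinate is mispredicted. By Corollary 3, loss $d\in(0,1/4)$ requires rate exactly $\frac12[\log2-h(2d)]$. The entropy rate is $\frac32\log2$ and $\phi(d)=\log2+h(d)$, so the SLB gives rate $\frac12\log2-h(d)$.

Now take any $F$. The variables $(X^{t-2},B_{t-1})$ determine the first coordinates of $W_1^F,\dots,W_{t-1}^F$. Given them, the first coordinate of $W_t^F$ is Bernoulli$(1/4)$ or Bernoulli$(3/4)$. Coding $\mathbf W^F$ therefore needs rate at least $h(1/4)-h(d)$. Since $h(d)-\frac12h(2d)$ is strictly increasing on $[0,1/4]$,

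$$\tfrac12\log2-h(d)<\tfrac12[\log2-h(2d)]<h(1/4)-h(d).$$

Thus innovation code-books are suboptimal for every choice of $F$ (cf. the question in [19, Section 7]).

*Example 2. The multiplier must depend on the path.* Under Hamming loss, let $\mathbf X$ be all zeros or fair coin tosses, each with probability $1/2$. For $R<\frac12\log2$, Corollary 3 gives $\frac12d_0(R)$. Moving the supremum outside the expectation would give the smaller value $\frac12d_0(2R)$.

*Example 3. The order of the error in (9) is sharp.* For fair coin tosses under Hamming loss, $g_{P_t,\tau}$ is constant, so $\Delta_n\le d_0(R)$. Put $d_n=d_0(R)+\log n/[2nh'(d_0(R))]$. The counting bound of [19] gives $\Pr(nL(\mathcal G,X^n)\le s)\le e^{nR}2^{-n}\sum_{j\le s}\binom nj$. By Stirling's formula, the right side is $O(1)$ at $s=nd_n$ and decays geometrically as $s$ decreases. Hence $\mathcal L_n(R)\ge d_n-O(1/n)$.

## 4 Universal Case: An Arbitrary Family of Sources

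The exponential form of (7) controls the effect of designing for the wrong source.

**Theorem 6** *Let $\mathcal G^*$ be the set of Theorem 1 for a law $P$ on $\mathcal X^n$. For any law $P'$, with expectation $E'$ and optimal loss $\mathcal L_n'(R)$,*

$$E'L(\mathcal G^*,X^n)\le\mathcal L'_n(R)+\frac{D(P'\|P)}{nR}+2\epsilon_n.$$

Let $\mathcal X$ be finite and let $\{P_\theta\}$ be any family. The redundancy-capacity theorem (see [13]) states that $\min_P\sup_\theta D(P_\theta\|P)$ equals the capacity $C_n$ of the channel from $\theta$ to $X^n$. A single predictor set is therefore within $C_n/(nR)+2\epsilon_n$ of the optimum for every $\theta$. For Markov sources of a fixed order this is $O(\log n/n)$.

The linear dependence on $C_n/n$ is necessary. Let the first $cn$ bits be an unknown string and the rest be fair coin tosses, so that $C_n=cn\log2$. Under Hamming loss, each source has optimal loss at most $(1-c)d_0(R)+o(1)$. Their uniform mixture is fair coin tossing, so every set loses at least $d_0(R)-o(1)$ on one of them.

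## 5 Proofs for the Non-Universal Setting

### A Proof of Theorem 1

*Proof of the lower bound:* Apply (3) conditionally on $X^{t-1}$, with $y=F_t(X^{t-1})$, for $t=n,\dots,1$. This gives $E\exp\{(J_k-nL_F)/\tau_k\}\le1$ for every $F$ and $k$. Let

$$U=\max_{F\in\mathcal G,\ 1\le k\le n}\frac{J_k-k-nL_F}{\tau_k}.$$

Since $k/\tau_k=nR$, we have $Ee^U\le n|\mathcal G|e^{-nR}\le n$. Since $\tau_k\le1/R$, we have $nR[\Delta_n-L(\mathcal G,X^n)]\le\max(U,0)$. Now (7) follows from $e^{\max(U,0)}\le1+e^U$. □

The upper bound uses a deterministic substitute for random guessing.

**Lemma 7** *Let $q_t=q_t(\cdot|x^{t-1})$, $1\le t\le n$, be kernels to $\mathcal Y$, and let $N\ge1$. There is an explicit team of $N$ predictors with the following property. Fix any $x^n$ and $s$, and let $Y_t\sim q_t$ be independent. If*

$$N\Pr\Big(\sum_t\rho(x_t,Y_t)\le s\Big)>n|\mathcal Y|,$$

*then some member has cumulative loss at most $s+1$ on $x^n$. Running a member, and finding such a member, take a number of operations polynomial in $n$ and $|\mathcal Y|$.*

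*Proof:* Let $\bar\rho_t(y)$ be $\rho(x_t,y)$ rounded up to a multiple of $1/n$. Call a member's cumulative rounded loss its score. The members stand in a queue in order of increasing score, and initially in order of index.

At time $t$, list the pairs $(y,j)$ with $q_t(y)>0$ and $j=1,2,\dots$ in order of increasing $j/q_t(y)$, breaking ties by a fixed order on $\mathcal Y$. The member in place $m$ predicts the symbol of the $m$th pair. This depends only on $x^{t-1}$. When $x_t$ is revealed, sort the queue by new score, then by the symbol just predicted, then by previous place.

Let $c_t(y,m)$ count the occurrences of $y$ among the first $m$ pairs. There are $\sum_y\lfloor mq_t(y)\rfloor\le m$ pairs with $j/q_t(y)\le m$, and they open the list. Hence $c_t(y,m)\ge\lfloor mq_t(y)\rfloor$.

Let $N_t(s)$ be the number of members with score at most $s$ after time $t$. These members fill the front of the queue, so

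$$N_t(s)=\sum_yc_t\big(y,N_{t-1}(s-\bar\rho_t(y))\big)\ge\sum_yq_t(y)N_{t-1}(s-\bar\rho_t(y))-|\mathcal Y|.\tag{11}$$

By induction, $N_n(s)\ge N\Pr(\sum_t\bar\rho_t(Y_t)\le s)-n|\mathcal Y|$ for every $s$. Rounding adds at most 1 in total, so the hypothesis gives $N_n(s+1)>0$. The head of the final queue is the required member.

For the operation count, note that scores take at most $n^2+1$ values. The numbers $c_t(y,m)$ are obtained from $\lfloor mq_t(y)\rfloor$ by appending fewer than $|\mathcal Y|$ pairs. The place of a given pair in the list is a sum of $|\mathcal Y|$ integer parts. The equality in (11) thus yields all the tables $N_t$.

Members with old score $s$ who predict $y$ hold the pairs $(y,j)$ with

$$c_t(y,N_{t-1}(s-1/n))<j\le c_t(y,N_{t-1}(s)).$$

They form a contiguous block of the new queue, in order of $j$, and there are at most $(n^2+1)|\mathcal Y|$ blocks. A place can therefore be carried one step forward or backward in polynomially many operations. Going forward runs a member, and going backward from the final head finds its index. □

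*Proof of the upper bound:* Write $r=nR$ and $\ell=\log(22n^4|\mathcal Y|)$. If $\ell\ge r$, then $\Delta_n+\epsilon_n>1$ and any predictor will do. Assume $\ell<r$.

For $1\le k<n$ and $0\le i\le n$, form the team of Lemma 7 with $N=\lfloor e^r/n^2\rfloor\ge e^r/(2n^2)$ and

$$q_t=\Big(1-\frac i{n+1}\Big)Q_{t,k}+\frac i{n+1}\,Q_{t,k+1}.\tag{12}$$

Let $\mathcal G^*$ be the union of these $n^2-1$ teams.

Fix $x^n$. Let $w_{t,k}$ attain the minimum in (2) for $Q_{t,k}$, $\tau_k$ and $x_t$, and put

$$S_k=\sum_t\sum_yw_{t,k}(y)\rho(x_t,y),\qquad I_k=\sum_tD(w_{t,k}\|Q_{t,k}).$$

By (2) and (6),

$$S_k+\tau_kI_k=J_k\le n\Delta_n+\tau_kr.\tag{13}$$

We claim that, for some $k<n$ and $\alpha\in[0,1]$,

$$(1-\alpha)I_k+\alpha I_{k+1}\le r,\qquad(1-\alpha)S_k+\alpha S_{k+1}\le n\Delta_n+1.\tag{14}$$

If $I_1\le r$, take $k=1$ and $\alpha=0$. Otherwise note that $\tau_nI_n\le J_n\le n=\tau_nr$, so $I_k>r\ge I_{k+1}$ for some $k$. Choose $\alpha$ to give equality in the first part of (14). Then (13) and $\tau_{k+1}-\tau_k=1/r$ give

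$$(1-\alpha)S_k+\alpha S_{k+1}\le n\Delta_n+\alpha(\tau_{k+1}-\tau_k)(r-I_{k+1})\le n\Delta_n+1,$$

which proves the claim.

Define

$$\bar Q_t=(1-\alpha)Q_{t,k}+\alpha Q_{t,k+1},\qquad w_t=\Big(1-\frac\ell r\Big)\big[(1-\alpha)w_{t,k}+\alpha w_{t,k+1}\big]+\frac\ell r\,\bar Q_t.$$

By (14) and the joint convexity of divergence,

$$\sum_tD(w_t\|\bar Q_t)\le r-\ell,\qquad\sum_t\sum_yw_t(y)\rho(x_t,y)\le a,$$

where $a=n\Delta_n+1+\ell/R$.

Take $i=\lceil n\alpha\rceil$ in (12). Then $q_t\ge\frac n{n+1}\bar Q_t$, so $\sum_tD(w_t\|q_t)\le r-\ell+1$. Lemma 8 of the Appendix gives

$$N\Pr\Big(\sum_t\rho(x_t,Y_t)\le a+1\Big)\ge\frac{e^r}{2n^2}\cdot\frac{e^{\ell-r-1}}{4n}=\frac{22}{8e}\,n|\mathcal Y|>n|\mathcal Y|.$$

By Lemma 7 and its proof, the head of team $(k,i)$ has score at most $a+2=n(\Delta_n+\epsilon_n)$. This proves (8). To find a suitable predictor, take the team head of least score. □

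### B Proofs of Theorem 2 and Corollary 3

Let $\Gamma_k=\sum_t\Gamma(P_t,\tau_k)$. For fixed $x^n$, apply (4) with $S$ uniform on $\{1,\dots,n\}$ and $X\sim P_S$. This gives

$$D_n(x^n,R)=\sup_{\tau>0}\Big[\frac1n\sum_t\Gamma(P_t,\tau)-\tau R\Big].\tag{15}$$

By (5), $nD_n$ is within 1 of $\max_k(\Gamma_k-k)$.

Each $J_k-\Gamma_k$ is a sum of $n$ martingale differences, each with conditional range of length at most 1. Hoeffding's lemma gives $Ee^{\lambda(J_k-\Gamma_k)}\le e^{n\lambda^2/8}$ for all real $\lambda$. Hence $E\max_k|J_k-\Gamma_k|\le\sqrt{(n/2)\log2n}$, and

$$E|\Delta_n-D_n|\le\sqrt{\frac{\log2n}{2n}}+\frac1n.\tag{16}$$

Together with (9), this proves Theorem 2.

For the corollary, fix $\tau$ and let $P^{(m)}$ be the law of $X_0$ given $X_{-m}^{-1}$. The map $Q\mapsto g_{Q,\tau}(x)$ is Lipschitz, uniformly in $x$. Martingale convergence on finite nets of laws $Q$ therefore gives $\Gamma(P^{(m)},\tau)\to\Gamma(P_\infty,\tau)$ in $L^1$. By stationarity and the mean ergodic theorem,

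$$\frac1n\sum_t\Gamma(P_t,\tau)\to E[\Gamma(P_\infty,\tau)\mid\mathcal I]\quad\text{in }L^1.$$

By (5), the supremum in (15) is uniformly approximated by maxima over fixed finite grids, so it converges in $L^1$ as well. Theorem 2 completes the proof. □

### C The Case $\mathcal X=\mathbb R$: Proof of Theorem 4

Let $W_t=X_t-F_t(X^{t-1})$ and fix $\delta>0$. Let $\kappa$ be a nearest-point map onto $\mathcal Y'=\delta\mathbb Z\cap[-B,B]$, where $B$ is a multiple of $\delta$. By uniform integrability, $B$ can be chosen so that $\zeta_t=|W_t-\kappa(W_t)|$ satisfies $E\zeta_t^p\le\delta^p$ for all $t$.

Consider the auxiliary problem with predictions $y\in\mathcal Y'$ and the bounded, past-dependent loss $|\kappa(W_t)-y|^p$. Mark its quantities with a tilde. After rescaling the loss, Theorem 2 gives $\tilde{\mathcal L}_n-E\tilde D_n\to0$.

Convert an auxiliary prediction $y$ into the real prediction $F_t+y$, and a real prediction $F_t+v$ into $\kappa(v)$. Neither conversion increases the size of a predictor set or the information of a test channel. Moreover,

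$$|W_t-y|\le|\kappa(W_t)-y|+\zeta_t,\qquad|\kappa(W_t)-\kappa(v)|\le|W_t-v|+\delta.$$

Minkowski's inequality gives $|\mathcal L_n^{1/p}-\tilde{\mathcal L}_n^{1/p}|\le\delta$. Applied to test channels along a fixed path, it gives

$$\tilde D_n^{1/p}-\delta\le D_n^{1/p}\le\tilde D_n^{1/p}+\Big(\frac1n\sum_tE[\zeta_t^p\mid X^{t-1}]\Big)^{1/p}.$$

Taking $L^p$ norms yields $|(ED_n)^{1/p}-(E\tilde D_n)^{1/p}|\le\delta$. Thus $\limsup_n|\mathcal L_n^{1/p}-(ED_n)^{1/p}|\le2\delta$. Both $\mathcal L_n$ and $ED_n$ are at most $\sup_tE|W_t|^p$, and $\delta$ is arbitrary. □

### D Proof of Theorem 5

*Part (a).* Constants $C$ and $c>0$ depend only on $K$, $\rho$ and $R$. Write $g_\tau(a,x)=g_{K(\cdot|a),\tau}(x)$ on the support of $\mu$, and set

$$b(\tau)=D_\mu(R)+\tau R-E_\mu g_\tau.$$

This function is convex, and by (4) its infimum is 0. It is positive for $\tau>1/R$. By the hypothesis, it has a positive limit as $\tau\to0$, because $E_\mu g_\tau\le E\min_y\rho(X_1,y)+\tau\log|\mathcal Y|$. So $b(\tau_*)=0$ for some $\tau_*\in(0,1/R]$. We first show that $\tau_*$ is unique and that

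$$\|g_\tau-g_{\tau_*}\|_\infty\le C\sqrt{b(\tau)}\qquad\text{for all }\tau>0.\tag{17}$$

Let $(A,X)\sim\mu$ and let $Y$ attain $D_\mu(R)$. Since $E_\mu g_{\tau_*}\le E\rho(X,Y)+\tau_*I(X;Y|A)$ and $b(\tau_*)=0$, we have $I(X;Y|A)=R$. On the support of $(A,X,Y)$, define

$$\imath=\log\frac{P(y|a,x)}{P(y|a)},\qquad u_\tau=\imath+\frac{\rho(x,y)-g_\tau(a,x)}\tau.$$

Then $Eu_\tau=b(\tau)/\tau$. By (3),

$$Ee^{-u_\tau}=\sum_{\text{support}}\mu(a,x)P(y|a)\,e^{[g_\tau(a,x)-\rho(x,y)]/\tau}\le1,\tag{18}$$

and the bound remains valid when the sum runs over all triples with $\mu(a,x)P(y|a)>0$. Therefore

$$E[e^{-u_\tau}-1+u_\tau]\le b(\tau)/\tau.\tag{19}$$

At $\tau_*$ this forces $u_{\tau_*}=0$. Then (18) is an equality, so the support contains every triple with $\mu(a,x)P(y|a)>0$. If $\imath$ did not depend on $y$, it would consequently vanish, contradicting $R>0$. Hence $\imath$ differs at two support points $(a,x,y)$ and $(a,x,y')$.

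For $\tau\in[\tau_*/2,2\tau_*]$, the functions $u_\tau$ are uniformly bounded. So (19) gives, at every support point,

$$\big|(\tau-\tau_*)\,\imath-(g_\tau-g_{\tau_*})\big|=|\tau u_\tau|\le C\sqrt{b(\tau)}.$$

Comparing the two points above gives $|\tau-\tau_*|\le C\sqrt{b(\tau)}$, and (17) follows on this interval. Outside it, convexity gives $b\ge c$, while $\|g_\tau-g_{\tau_*}\|_\infty\le1$. This proves (17) and uniqueness.

Let $\hat\mu$ be the empirical law of the $n-1$ pairs $(X_{t-1},X_t)$. Put $\xi=\|\hat\mu-\mu\|_1$ and $Z_n=(E_{\hat\mu}-E_\mu)g_{\tau_*}$. Up to an error of at most $1/n$, the quantity $(J_k-k)/n$ equals

$$D_\mu(R)+Z_n-b(\tau_k)+(E_{\hat\mu}-E_\mu)(g_{\tau_k}-g_{\tau_*}).$$

By (17), the last term has absolute value at most $b(\tau_k)+C\xi^2$. The first grid point $\tau_k\ge\tau_*$ has $b(\tau_k)\le1/n$. Maximizing over $k$, we obtain

$$|\Delta_n-D_\mu(R)-Z_n|\le3/n+C\xi^2.\tag{20}$$

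We use two standard facts about finite ergodic chains. Hoeffding's inequality [5] gives $\Pr(\xi>z)\le Ce^{-cnz^2}$. For $V>0$, the Berry–Esseen theorem [3] gives $\sup_z|\Pr(Z_n\le z\sqrt{V/n})-\Phi(z)|\le C/\sqrt n$.

Since $EZ_n=0$ and $E\xi^2=O(1/n)$, the first claim follows from (9) and (20). Next, (8), (10) and (20) show that, outside events of probability $O(1/n)$,

$$L(\mathcal G^*,X^n)-\frac{C\log n}n\le D_\mu(R)+Z_n\le L(\mathcal G,X^n)+\frac{C\log n}n$$

for any given $\mathcal G$ of size at most $e^{nR}$. The Berry–Esseen bound gives the second claim.

*Part (b).* Because $0\le g\le1$, (4) shows that $D_\nu(R)$ is 1-Lipschitz in $\nu$ for the $\ell_1$ norm. Convexity in the rate gives $D_\nu(R')\le D_\nu(R)+(R-R')/R$ for $R'<R$.

There are at most $n^{|\mathcal X|^2}$ empirical pair laws $\nu$. For each, take the set of Theorem 1 for a chain with transitions $\nu(\cdot|a)$, at rate $R'=R-|\mathcal X|^2n^{-1}\log n$. On a sequence with empirical pair law $\nu$, that chain's benchmark (6) is at most $D_\nu(R')+1/n$. The union of these sets has size at most $e^{nR}$, and its loss is at most $D_{\hat\mu}(R)+o(1)$, uniformly over sequences.

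Also $\Pr(\hat\mu=\nu)\le e^{-(n-1)D(\nu\|K)}$. Any limit of empirical pair laws with $D_\nu(R)\ge d-o(1)$ has equal marginals and satisfies $D_\nu(R)\ge d$. Compactness and the lower semicontinuity of $D(\cdot\|K)$ give the left inequality.

For the right inequality, take $\nu$ admissible for $\mathcal E(d)$, with finite divergence. By mixing in a small multiple of $\mu$, we may assume that the stationary chain $P'$ with pair law $\nu$ is ergodic. Under $P'$, its own benchmark tends in probability to $D_\nu(R)>d$, by (16) and the proof of Corollary 3. By (10), the event $A_n=\{L(\mathcal G_n,X^n)>d\}$ then has $P'(A_n)\to1$ for any sets $\mathcal G_n$ of size at most $e^{nR}$. Data processing gives

$$P'(A_n)\log\frac1{\Pr(A_n)}\le nD(\nu\|K)+O(1).$$

Divide by $n$ and take the infimum over $\nu$. □

## 6 Proof for the Universal Setting

Let $\Delta_n$ be the benchmark of $P$, and let $|\mathcal G|\le e^{nR}$. Apply the Donsker–Varadhan inequality $E'f\le D(P'\|P)+\log E_Pe^f$ to $f=nR[\Delta_n-L(\mathcal G,\cdot)]$. By (7),

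$$E'\Delta_n\le E'L(\mathcal G,X^n)+\frac{D(P'\|P)+\log(n+1)}{nR}.$$

Since (8) holds on every sequence, $E'L(\mathcal G^*,X^n)\le E'\Delta_n+\epsilon_n$. Take the infimum over $\mathcal G$ and use $\log(n+1)/(nR)\le\epsilon_n$. This proves Theorem 6. □

## 7 Future Directions

We have not determined the coefficient of $\log n/n$. It would be interesting to know when, for a memoryless source, predictors achieve a smaller coefficient than code-books. For unbounded losses, Theorem 4 gives no rate of convergence. Finally, the lower bound uses the fact that a predictor sees the entire past, and we know of no analogue of (6) for delayed observations.

## Appendix

### A Small-Ball Lemma

**Lemma 8** *Let $q=\prod_tq_t$ and $w=\prod_tw_t$ be product laws on $\mathcal Y^n$, and let $S(y^n)=\sum_tf_t(y_t)$ with $0\le f_t\le1$. If $D(w\|q)\le u<\infty$ and $E_wS\le a$, then*

$$q(S\le a+1)\ge\frac{e^{-u}}{4n}.$$

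*Proof:* We may assume $q(S\le a)<1/2$. Since $w\ll q$, the minimum of $S$ on the support of $q$ is at most $a$. As $\beta\to\infty$, the product laws $q_\beta\propto qe^{-\beta S}$ concentrate on that minimum. By continuity, $q_\beta(S\le a)=1/2$ for some $\beta>0$.

Draw $Y$ and $Y'$ independently from $q_\beta$, and change $Y$ into $Y'$ one coordinate at a time. Each of the $n$ resulting vectors has law $q_\beta$, and each step changes $S$ by at most 1. With probability $1/4$ we have $S(Y)\le a<S(Y')$, and then one of these vectors has $a<S\le a+1$. Hence $q_\beta(a<S\le a+1)\ge1/(4n)$.

By Jensen's inequality, $E_qe^{-\beta S}\ge e^{-u-\beta a}$. Therefore

$$q(a<S\le a+1)\ge e^{\beta a}\,E_q[e^{-\beta S}]\;q_\beta(a<S\le a+1)\ge\frac{e^{-u}}{4n}.\qquad\square$$
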